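\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dia}{dia}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Accumulation of $\sE_\gamma$-Divergence under Amplitude Constraints and Its Consequences for Privacy}
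\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain of amplitude-constrained Gaussian channels forgets a single perturbation at a rate set by the diameter of the constraint set. We ask how much $\sE_\gamma$-divergence it can accumulate when all of its relays are slightly perturbed. We show that the chain, whatever its length, is at least as private as one Gaussian channel whose sensitivity is inflated by a factor $G$, and we determine the best $G$ for every compact convex constraint set, up to universal constants in the exponent. Namely, $G=e^{\Theta(\kappa)}$, where $\kappa$ is the largest $k$ such that the set contains $k$ points at least $\sqrt{k}$ noise standard deviations apart. For a $d$-dimensional ball whose radius is $R$ standard deviations, this gives $G=\exp(\Theta(R^{2d/(d+2)}))$, whereas contraction coefficients and log-Sobolev inequalities give $\exp(O(R^2))$. The upper bound comes from a coupling that turns the chain into a narrow branching program, and the lower bound from running such a program inside the chain. As an application, we find the dataset size, again up to constants in the exponent, at which the last iterate of projected noisy gradient descent becomes differentially private for all time-varying Lipschitz losses and all numbers of iterations.
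\end{abstract}

\section{Introduction}

Let $\D\subset\R^d$ be a compact convex set with more than one point, and let $Y_0\to X_1\to Y_1\to\dots\to X_n\to Y_n$ be the Markov chain given by
\begin{equation}\label{eq:chain}
X_t=\Psi_t(Y_{t-1}),\qquad Y_t=X_t+\sigma Z_t .
\end{equation}
Each step has two parts:
\begin{enumerate}
\item a \emph{relay} $\Psi_t:\R^d\to\D$, which is an arbitrary Borel map and may change with $t$;
\item a Gaussian channel, whose noise $Z_t\sim\N(0,\mathbf I_d)$ is independent of the past.
\end{enumerate}
The usual amplitude constraint $\|X_t\|^2\le dA$ is the case in which $\D$ is a ball. Projected noisy gradient descent has this form, with each relay made of a projection followed by a gradient step.

Asoodeh, Diaz, and Calmon \cite{ADC} analyzed this chain through the divergence
\[
\sE_\gamma(\mu\|\nu)\coloneqq\sup_{B}\,[\mu(B)-\gamma\nu(B)],\qquad \gamma\ge1,
\]
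which equals the total variation distance $\tv$ when $\gamma=1$ and expresses $(\eps,\delta)$-differential privacy (DP) when $\gamma=e^\eps$. For two Gaussians with identity covariance and means at distance $r$, its value is
\[
\theta_\gamma(r)\coloneqq\sQ\Big(\frac{\log\gamma}{r}-\frac r2\Big)-\gamma\,\sQ\Big(\frac{\log\gamma}{r}+\frac r2\Big),
\]
where $\sQ$ is the standard normal tail function. Extending the case $\gamma=1$ treated in \cite{PW}, they showed that every step of \eqref{eq:chain} contracts $\sE_\gamma$-divergence by the factor $\theta_\gamma(\Delta)$, where $\Delta\coloneqq\dia(\D)/\sigma$. From this they derived privacy guarantees for online algorithms in which \emph{one} relay depends on the protected data.

We study what happens when \emph{every} relay depends on it slightly. Call two sequences of relays \emph{$\psi$-close} if $\|\Psi_t(y)-\Psi'_t(y)\|\le\psi$ for all $t$ and $y$. Let $\mu_n$ and $\mu_n'$ be the resulting distributions of $Y_n$, for a common distribution of $Y_0$. Divergence is now created and dissipated at every step, and the following counterpart of the contraction coefficient measures the net effect.

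\begin{definition}
The \emph{accumulation coefficient} $G_n=G_n(\D,\sigma)$ is the smallest $G\geq0$ such that
\[
\sE_\gamma(\mu_n\|\mu'_n)\le\theta_\gamma\Big(\frac{G\psi}{\sigma}\Big)
\]
for all $\gamma\ge1$, all $\psi>0$, all $\psi$-close sequences of relays, and all distributions of $Y_0$.
\end{definition}

In the terminology of \cite{DRS}, the chain satisfies Gaussian DP with parameter $G_n\psi/\sigma$. The adaptive composition of $n$ Gaussian mechanisms with parameter $r$ has parameter $r\sqrt n$ \cite{DRS}, so $G_n\le\sqrt n$. Contraction gives a bound that is free of $n$. Replacing the relays one at a time yields
\begin{equation}\label{eq:hybrid}
\tv(\mu_n,\mu'_n)\le\sum_{t=1}^n\theta_1\Big(\frac\psi\sigma\Big)\theta_1(\Delta)^{n-t}\le\frac{\psi}{\sigma}\,e^{(1+o(1))\Delta^2/8}
\end{equation}
as $\Delta\to\infty$. Each term of the sum is the exact worst-case effect of a single relay, so one might expect the exponent $\Delta^2$ to be correct. In general it is not, because the relays that preserve one perturbation leave little room to record the others. The correct exponent is
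\begin{equation}\label{eq:kappa}
\kappa=\kappa(\D,\sigma)\coloneqq\max\big\{k\ge1:\ \D\text{ contains $k$ points with pairwise distances at least }\sigma\sqrt k\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all $d$, $\D$, $\sigma$, and $n$,
\[
c\min\big\{n^{1/8},\,e^{c\kappa}\big\}\ \le\ G_n(\D,\sigma)\ \le\ \min\big\{n^{1/2},\,e^{C\kappa}\big\}.
\]
\end{theorem}

For a ball of radius $R\sigma$, the number $\kappa$ is within universal factors of $R^{2d/(d+2)}$ (Example~\ref{ex:ball}). Hence, under the constraint $\|X_t\|^2\le dA$ and for large $dA/\sigma^2$,
\[
\log\sup_n G_n=\Theta\Big(\big(dA/\sigma^2\big)^{\frac d{d+2}}\Big).
\]
A scalar chain, for instance, can hold a bit for $e^{\Theta(R^2)}$ steps, but it can magnify a persistent perturbation only by $e^{\Theta(R^{2/3})}$.

\subsection{Main Contributions}

\noindent\textbf{An upper bound beyond contraction:} We prove $G_n\le e^{C\kappa}$ with no regularity assumption on the relays. We run many perturbed copies of the chain together and merge them whenever possible. Since $\D$ cannot keep many copies far apart, few survive, and the output is computed by a read-once branching program of width $O(\kappa)$. We then bound the sensitivity of this program with a lemma that exploits bottlenecks of all widths at once (Lemma~\ref{lem:boolean}).

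\noindent\textbf{A matching lower bound:} We show that $\kappa$ well-separated points can store the state of a known bias-amplifying formula while it reads $e^{\Omega(\kappa)}$ coins extracted from the channel noise (Proposition~\ref{prop:lower}). A perturbation of size $\sigma e^{-\Omega(\kappa)}$ then moves the output by at least $1/2$ in total variation.

\noindent\textbf{Differential privacy with repeated use of data:} We obtain a DP guarantee, valid for any number of iterations, for iterative algorithms that touch every record at every step (Theorem~\ref{thm:DP}). For projected noisy gradient descent on a ball of radius $R\sigma$ with $R\ge4\sqrt d$, the number of records that guarantees privacy for all time-varying losses with steps no longer than the diameter is $\exp(\Theta(R^{2d/(d+2)}))$ (Corollary~\ref{cor:GD} and Theorem~\ref{thm:GDlower}).

\subsection{Additional Related Work}

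The privacy benefit of hiding intermediate iterates was identified by Feldman et al.\ \cite{FMTT}. Guarantees that stay bounded under repeated use of data were proved for strongly convex losses in \cite{CYS} and for convex losses on bounded domains in \cite{AT}.

The closest results to ours are those that drop convexity. Asoodeh and Diaz \cite{AD} combine the contraction coefficient of \cite{ADC} with subsampling, and Chien and Li \cite{CL} treat losses with H\"older continuous gradients. For smooth Lipschitz losses on a ball, Chien et al.\ \cite[Theorem 3.3]{CWCL} use log-Sobolev inequalities to bound the R\'enyi divergence of order $\alpha$ by $\alpha(\psi/\sigma)^2e^{O(1+\Delta^2)}$, in our notation. Theorem~\ref{thm:main} removes the smoothness assumption and replaces $\Delta^2$ by $\kappa$. We always have $\kappa\le1+\Delta^2$, and $\kappa$ is smaller by a power of $\Delta$ in every fixed dimension. On the negative side, \cite{Ann,CBP} construct non-convex instances in which hiding the iterates does not help. We are not aware of earlier bounds that identify how the dimension or the shape of the domain governs this problem.

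Inequality \eqref{eq:hybrid} is typical of perturbation bounds for Markov chains, which multiply a one-step error by a mixing time \cite{RSQ}. For time-homogeneous chains with finitely many states, the number of states can replace the mixing time \cite{HC,OC}. The chain \eqref{eq:chain} is neither homogeneous nor finite.

Our tools come from the \emph{coin problem}, which asks how small a bias a read-once branching program can detect. Brody and Verbin \cite{BV} and Steinberger \cite{St} showed that a program of width $w$ and length $n$ amplifies a bias by at most $(\log n)^{O(w)}$; see \cite{CHRT} for the Fourier-analytic form. The sorting of transitions and the collision argument in the proof of Lemma~\ref{lem:boolean} are due to this line of work. What we add there is a recursion over scales, whose gain resembles that of Rossman \cite{Ro} for formulas. The amplifier in our lower bound is Valiant's \cite{Va}, and its implementation in logarithmic width is known \cite{BGZ}.

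\subsection{Paper Organization}

Section~\ref{sec:upper} develops the upper bound of Theorem~\ref{thm:main}, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:DP} turns both into statements about private learning. The longer proofs are collected in the Appendix.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $c,C$ are positive universal constants that may change between occurrences. The standard normal density is $\phi$, and $\osc(g)=\sup g-\inf g$. For a bounded Borel function $g$ on $\R^d$, we set $\sK g(x)=\E[g(x+Z)]$ with $Z\sim\N(0,\mathbf I_d)$, so that $\nabla\sK g(x)=\E[Zg(x+Z)]$. We use the elementary bounds
\begin{equation}\label{eq:tail}
\sQ(r)\ge\tfrac14e^{-r^2},\qquad 1-\theta_1(r)=2\sQ(r/2)\ge\tfrac12e^{-r^2/4},\qquad r\ge0.
\end{equation}
Both $G_n$ and $\kappa$ depend only on $\D/\sigma$. We therefore take $\sigma=1$ in Sections~\ref{sec:upper} and~\ref{sec:lower} and in the Appendix.

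\section{Bounding the Accumulation Coefficient via Coalescence}\label{sec:upper}

In this section we present the three ingredients of the upper bound. The first is analytic, the second geometric, and the third combinatorial.

\subsection{From $\sE_\gamma$-Divergence to First-Order Sensitivity}

Fix the relays and a bounded Borel function $g$. Define $g_n=g$ and, going backward in time,
\[
h_t=\sK g_t,\qquad g_{t-1}=h_t\circ\Psi_t .
\]
Thus $h_t(X_t)$ and $g_t(Y_t)$ are the conditional means of $g(Y_n)$ given $X_t$ and $Y_t$, respectively. The first-order response of $\E[g(Y_n)]$ to a perturbation of all relays is controlled by
\[
S_n(g)\coloneqq\sum_{t=1}^n\E\|\nabla h_t(X_t)\|.
\]
To bound $\sE_\gamma$ for every $\gamma$ we must handle events of arbitrarily small probability. The next lemma shows that it is nevertheless enough to consider functions bounded away from zero.

\begin{lemma}\label{lem:reduction}
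Let $\beta=e^{-\Delta(2\Delta+1)}$. Suppose that $S_n(g)\le\Gamma\,\E[g(Y_n)]$ for all $n$, all relays, all distributions of $Y_0$, and all Borel $g:\R^d\to[\beta,1]$. Then $G_n\le3\Gamma+12\Delta+6$ for every $n$.
\end{lemma}

See Appendix~\ref{app:reduction} for the proof.

\subsection{Close Pairs in a Convex Set}

By \eqref{eq:kappa}, any $\kappa+1$ points of $\D$ include a close pair. Convexity extends this to smaller configurations.

\begin{lemma}\label{lem:pairs}
For $1\le k\le2\kappa$, any $k+1$ points of $\D$ include two whose squared distance is at most $32\kappa^3/k^2$. In particular, $\Delta^2\le32\kappa^3$.
\end{lemma}

\begin{proof}
Let $r$ be the smallest pairwise distance, which we may assume positive, and let $m=\lceil\kappa/k\rceil\le2\kappa/k$. From each point, move toward any other one and mark the $m$ points at distances $ir/(2m)$, $0\le i<m$. This gives $(k+1)m\ge\kappa+1$ points of $\D$ with pairwise distances at least $r/(2m)$. Hence $r^2/(4m^2)<\kappa+1\le2\kappa$.
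\end{proof}

By \eqref{eq:tail}, whenever more than $k$ copies of the chain are in different positions, two of them can be coupled so that they merge in the next step with probability at least $\frac12e^{-8\kappa^3/k^2}$.

\begin{example}\label{ex:ball}
Let $\D$ be a ball of radius $R\ge1$. By comparing volumes, the largest number of points of $\D$ with pairwise distances at least $r$ lies between $(R/r)^d$ and $(1+2R/r)^d$. If $\kappa\ge2$, then $\sqrt\kappa\le2R$, and so $\kappa\le(4R/\sqrt\kappa)^d$. Conversely, $(R/\sqrt k)^d\ge k$ when $k\le R^{2d/(d+2)}$. Therefore
\[
\big\lfloor R^{\frac{2d}{d+2}}\big\rfloor\le\kappa\le16R^{\frac{2d}{d+2}}.
\]
The exponent $R^2$ in \eqref{eq:hybrid} is thus of the right order exactly when $d=\Omega(\log R)$.
\end{example}

\subsection{Branching Programs with Bottlenecks at All Scales}

Let $I\subset[n]$ and $f:\{\pm1\}^I\to\{0,1\}$. For $0\le t\le n$, a \emph{subfunction of $f$ at $t$} is a function of $(\xi_s)_{s\in I,\,s>t}$ obtained by fixing all the other variables. Let $\omega_f(t)$ be the number of distinct subfunctions at $t$. This is the number of states needed at time $t$ to compute $f$ from left to right. With $\xi$ uniform on $\{\pm1\}^I$, put
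\[
\bar f=\E[f(\xi)],\qquad\hat f(t)=\E[\xi_tf(\xi)],\qquad\sL(f)=\sum_{t\in I}|\hat f(t)|.
\]

\begin{lemma}\label{lem:boolean}
Let $b,N_0,\dots,N_{J-1}$ be positive integers, where $J\ge0$, and let $\beta\ge n^22^{-b}$. Suppose that
\begin{enumerate}
\item[(a)] $\omega_f(t-1)\le2^J$ for every $t\in I$;
\item[(b)] for each $j<J$, any $N_j$ consecutive integers in $[n]$ include some $t$ with $\omega_f(t)\le2^j$.
\end{enumerate}
Then, with $a_j=4+\lceil2^{-j}\log_2N_j\rceil$,
\[
\sL(f)\le(\bar f+\beta)\prod_{j=0}^{J-1}(b+1)(3a_j)^{2^{j+1}}.
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:boolean}. In our application $2^J$ is about $\kappa$ and $\log n=O(\kappa^3)$. Bounds that use only (a), such as those in \cite{St,CHRT}, would lead to $e^{O(\kappa\log\kappa)}$. Lemma~\ref{lem:pairs} supplies (b) with $\log N_j=O(\kappa^3/4^j)$, and this removes the logarithm. Assembling the three lemmas in Appendix~\ref{app:upper}, we obtain the upper bound of Theorem~\ref{thm:main}.

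\begin{proposition}\label{prop:upper}
For every $n$, we have $G_n\le e^{C\kappa}$.
\end{proposition}

\section{Relays that Accumulate Divergence}\label{sec:lower}

We now show that the upper bound has the right exponent. A formula of depth $2k$ can amplify a bias exponentially in $k$ while using only $O(k)$ states. It reads $4^k$ coins, so the states survive the noise if they are stored at distance of order $\sqrt k$ from one another. This is the balance expressed by \eqref{eq:kappa}.

\begin{proposition}\label{prop:lower}
Let $k\ge7$, and suppose that $\D$ contains $2k+2$ points with pairwise distances at least $256\sqrt k$. For every $n\ge2\cdot4^k+1$ there are two $\psi$-close sequences of relays, with $\psi=3\,(1.2)^{-k}$, such that $\tv(\mu_n,\mu_n')\ge1/2$.
\end{proposition}

The construction is given in Appendix~\ref{app:lower}. To deduce the lower bound of Theorem~\ref{thm:main}, take
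\[
k=\min\big\{\lfloor2^{-16}\kappa\rfloor,\ \lfloor\log_4(n/3)\rfloor\big\}.
\]
If $k\ge7$, the proposition gives $\frac12\le\theta_1(G_n\psi)\le G_n\psi/\sqrt{2\pi}$, so that $G_n\ge(1.2)^k/3$. The claim follows because $\log_41.2>1/8$. If $k<7$, it follows from $G_n\ge1$, which is seen by taking constant relays.

\section{Differentially Private Learning with Repeated Use of Data}\label{sec:DP}

In this section we apply Theorem~\ref{thm:main} to the iterative process of \cite{ADC},
\begin{equation}\label{eq:process}
W_{t+1}=\Pi_\W\big(\Phi_t(W_t)+\sigma_tZ_t\big),
\end{equation}
where $\Pi_\W$ is the projection onto a closed convex set $\W$. We allow all the update rules $\Phi_t$ to depend on the dataset, while $W_1\in\W$ and the $\sigma_t$ do not. Two datasets are neighboring if they differ in one record. An output is $(\eps,\delta)$-DP if its distributions under any two neighboring datasets have $\sE_{e^\eps}$-divergence at most $\delta$.

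\subsection{General Iterative Algorithms}

\begin{theorem}\label{thm:DP}
Suppose that $\sigma_t\ge\sigma$, that $\Phi_t(\W)\subset\D$ for all $t$ and all datasets, and that neighboring datasets give $\psi$-close update rules. Then, for all $n$ and $\eps\ge0$, the iterate $W_{n+1}$ is $(\eps,\delta)$-DP with
\[
\delta=\theta_{e^\eps}\Big(e^{C\kappa(\D,\sigma)}\,\frac\psi\sigma\Big).
\]
The same holds if the number of iterations is drawn at random, independently of the data and the process.
\end{theorem}

\begin{proof}
Write the noise at step $t$ as $\sigma Z_t+\tilde Z_t$, with an independent $\tilde Z_t\sim\N(0,(\sigma_t^2-\sigma^2)\mathbf I_d)$. Condition on all the $\tilde Z_t$ and on the number of iterations. The output is then a function of the last variable of \eqref{eq:chain}, where $Y_0=W_1$, $\tilde Z_0=0$, and $\Psi_t(y)=\Phi_t(\Pi_\W(y+\tilde Z_{t-1}))$. Now apply Proposition~\ref{prop:upper}, the data processing inequality, and the joint convexity of $\sE_\gamma$.
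\end{proof}

\begin{remark}
The bound holds for all $\eps$ and is symmetric in the two datasets. It is therefore a Gaussian DP guarantee, and it implies that the R\'enyi divergence of each order $\alpha>1$ is at most $\frac\alpha2e^{2C\kappa}(\psi/\sigma)^2$ \cite{DRS}.
\end{remark}

\subsection{Projected Noisy Gradient Descent}

Let $\W$ be the ball of radius $R\sigma$ about the origin, with $R\ge1$. Given records $x_1,\dots,x_m$ and a step size $\eta>0$, run \eqref{eq:process} with $\sigma_t=\sigma$ and
\begin{equation}\label{eq:GD}
\Phi_t(w)=w-\frac\eta m\sum_{i=1}^m\nabla\ell_t(w,x_i),\qquad\text{where}\quad\eta\|\nabla\ell_t(w,x)\|\le\dia(\W)\ \text{ on }\W.
\end{equation}
The losses $\ell_t$ may be non-convex and, as in online learning, may change over time. We can take for $\D$ the ball of radius $3R\sigma$, and $\psi=4R\sigma/m$. Theorem~\ref{thm:DP} and Example~\ref{ex:ball} then give the following.

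\begin{corollary}\label{cor:GD}
For all $n$ and $\eps\ge0$, the last iterate of \eqref{eq:GD} is $(\eps,\delta)$-DP with
\[
\delta=\theta_{e^\eps}\Big(\frac1m\exp\big(CR^{\frac{2d}{d+2}}\big)\Big).
\]
\end{corollary}

For fixed $\eps,\delta>0$, a dataset of size $\exp(O(R^{2d/(d+2)}))$ thus permits unlimited training. The next theorem, proved in Appendix~\ref{app:GD}, shows that this size is necessary. Its assumption $R\ge4\sqrt d$ says that a typical noise vector is short compared with the radius of $\W$.

\begin{theorem}\label{thm:GDlower}
There are universal constants $c,C>0$ with the following property. If $R\ge\max\{C,4\sqrt d\}$ and $m\le\exp(cR^{2d/(d+2)})$, then there exist $n$, infinitely differentiable losses satisfying \eqref{eq:GD}, and two neighboring datasets in $[-1,1]^m$ for which the distributions of $W_{n+1}$ are at total variation distance at least $1/2$.
\end{theorem}

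\begin{remark}
The losses in Theorem~\ref{thm:GDlower} change with $t$ and take long steps. We do not claim that Corollary~\ref{cor:GD} is tight for a single fixed loss, or for steps much shorter than $\dia(\W)$.
\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{ADC} S. Asoodeh, M. Diaz, and F. P. Calmon, ``Contraction of $\mathsf E_\gamma$-divergence and its applications to privacy,'' arXiv:2012.11035, 2020.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol. 84, 2022.
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, ``Privacy amplification by iteration,'' in \emph{Proc. FOCS}, 2018.
\bibitem{CYS} R. Chourasia, J. Ye, and R. Shokri, ``Differential privacy dynamics of Langevin diffusion and noisy gradient descent,'' in \emph{Proc. NeurIPS}, 2021.
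\bibitem{AT} J. M. Altschuler and K. Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' arXiv:2205.13710, 2022.
\bibitem{AD} S. Asoodeh and M. Diaz, ``Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses,'' arXiv:2305.09903, 2023.
\bibitem{CL} E. Chien and P. Li, ``Convergent privacy loss of Noisy-SGD without convexity and smoothness,'' arXiv:2410.01068, 2024.
\bibitem{CWCL} E. Chien, H. Wang, Z. Chen, and P. Li, ``Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning,'' arXiv:2401.10371, 2024.
\bibitem{Ann} M. S. M. S. Annamalai, ``It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss,'' arXiv:2407.06496, 2024.
\bibitem{CBP} T. Cebere, A. Bellet, and N. Papernot, ``Tighter privacy auditing of DP-SGD in the hidden state threat model,'' arXiv:2405.14457, 2024.
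\bibitem{RSQ} D. Rudolf, A. Smith, and M. Quiroz, ``Perturbations of Markov chains,'' arXiv:2404.10251, 2024.
\bibitem{HC} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{OC} C. A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer. Math.}, vol. 65, 1993.
\bibitem{BV} J. Brody and E. Verbin, ``The coin problem, and pseudorandomness for branching programs,'' in \emph{Proc. FOCS}, 2010.
\bibitem{St} J. Steinberger, ``The distinguishability of product distributions by read-once branching programs,'' in \emph{Proc. CCC}, 2013.
\bibitem{CHRT} E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal, ``Improved pseudorandomness for unordered branching programs through local monotonicity,'' in \emph{Proc. STOC}, 2018.
\bibitem{Ro} B. Rossman, ``The average sensitivity of bounded-depth formulas,'' in \emph{Proc. FOCS}, 2015.
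\bibitem{Va} L. G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol. 5, 1984.
\bibitem{BGZ} M. Braverman, S. Garg, and O. Zamir, ``Tight space complexity of the coin problem,'' ECCC TR21-083, 2021.
\end{thebibliography}}

\appendix

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

We use a standard gradient estimate: if $0\le g\le1$ and $\sK g>0$, then
\begin{equation}\label{eq:grad}
\|\nabla\log\sK g(x)\|\le\sqrt{2\log(1/\sK g(x))}.
\end{equation}
Indeed, $v=\nabla\log\sK g(x)$ is the mean of $Z$ when its law is reweighted by $g(x+Z)/\sK g(x)$. Jensen's inequality then gives $e^{\|v\|^2}\le\E[e^{\langle v,Z\rangle}]/\sK g(x)=e^{\|v\|^2/2}/\sK g(x)$.

Let $B$ be a Borel set such that $B$ and its complement have positive Lebesgue measure. Put $g=1_B$, $p=\Pr(Y_n\in B)\in(0,1)$, and $G=3\Gamma+12\Delta+6$. We first show that, for any relays,
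\begin{equation}\label{eq:iso}
S_n(1_B)\le G\,\phi(\sQ^{-1}(p)).
\end{equation}
Neither side changes when $B$ is replaced by its complement, so assume $p\le1/2$. Let $s=\sqrt{2\log(1/p)}>1$ and
\[
u_j=\sup_{x\in\D}\|\nabla\log h_{n-j}(x)\|,\qquad0\le j<n.
\]
By \eqref{eq:grad}, the function $\sqrt{2\log(1/h_n)}$ is $1$-Lipschitz. Since $\sup_\D h_n\ge p$, it is at most $s+\Delta$ on $\D$, and so $u_0\le s+\Delta$.

As $\D$ is convex, $\sup_\D h_{n-j}\le e^{\Delta u_j}\inf_\D h_{n-j}$. The values of $g_{n-j-1}$ lie between this infimum and supremum. Applying \eqref{eq:grad} to $g_{n-j-1}/\sup_\D h_{n-j}$ gives
\[
u_{j+1}\le\sqrt{2\Delta u_j}\le\Delta+u_j/2,\qquad\text{and hence}\qquad u_j\le2\Delta+2^{-j}s.
\]

Let $m=\lceil s\rceil\le2s$. Since $\E[h_t(X_t)]=p$, the terms of $S_n(1_B)$ with $t>n-m$ add up to at most $p(2\Delta m+2s)\le(4\Delta+2)ps$. If $n>m$, the remaining terms add up to $S_{n-m}(g_{n-m})$. Because $u_{m-1}\le2\Delta+1$, a positive multiple of $g_{n-m}$ takes values in $[\beta,1]$, and the hypothesis gives $S_{n-m}(g_{n-m})\le\Gamma p$. Thus
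\[
S_n(1_B)\le(\Gamma+4\Delta+2)\,ps.
\]
Write $p=\sQ(z)$ with $z\ge0$. Then $s^2\le2z^2+2\log4$ by \eqref{eq:tail}. Also, $\phi(z)/p$ is the mean of a standard normal variable conditioned to exceed $z$, so it is at least $\max\{z,\sqrt{2/\pi}\}$. Hence $ps\le3\phi(z)$, which proves \eqref{eq:iso}.

Now take $\psi$-close relays, and let $\Psi_t^\lambda=(1-\lambda)\Psi_t+\lambda\Psi'_t$ for $\lambda\in[0,1]$. These are relays because $\D$ is convex. Let $p(\lambda)$ be the corresponding probability that $Y_n\in B$. Given $Y_0$, the vector $(Y_1,\dots,Y_n)$ has density $\prod_t(2\pi)^{-d/2}e^{-\|y_t-\Psi_t^\lambda(y_{t-1})\|^2/2}$. The relays are bounded, so we may differentiate under the integral sign. By the Markov property,
\[
p'(\lambda)=\sum_{t=1}^n\E\big[\langle(\Psi_t'-\Psi_t)(Y_{t-1}),Z_t\rangle1_B(Y_n)\big]=\sum_{t=1}^n\E\big\langle(\Psi_t'-\Psi_t)(Y_{t-1}),\nabla h_t(X_t)\big\rangle,
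\]
where all quantities refer to the relays $\Psi_t^\lambda$. By \eqref{eq:iso}, the map $\lambda\mapsto\sQ^{-1}(p(\lambda))$ is $G\psi$-Lipschitz. With $z=\sQ^{-1}(p(1))$, we obtain
\[
\mu_n(B)-\gamma\mu_n'(B)\le\sQ(z-G\psi)-\gamma\sQ(z)\le\sE_\gamma\big(\N(G\psi,1)\|\N(0,1)\big)=\theta_\gamma(G\psi).
\]
If $B$ or its complement has measure zero, the left side is at most $0$. Taking the supremum over $B$ finishes the proof.

\subsection{Proof of Lemma~\ref{lem:boolean}}\label{app:boolean}

Call a Boolean function, on any index set $I\subset[n]$, \emph{admissible} if it satisfies (b). Say that it has \emph{width at most $w$} if $\omega_f(t-1)\le w$ for all $t\in I$. Note that $\omega_f(t)=\omega_f(t-1)$ when $t\notin I$.

We repeatedly use restrictions. Given $I'\subset I$, let $f_z$ be the function on $\{\pm1\}^{I'}$ obtained by fixing the other variables to a uniformly random $z$. Then
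\begin{equation}\label{eq:restrict}
\omega_{f_z}\le\omega_f\ \text{ pointwise},\qquad\E_z[\bar f_z]=\bar f,\qquad\sum_{t\in I'}|\hat f(t)|\le\E_z[\sL(f_z)].
\end{equation}
In particular, restrictions preserve admissibility and bounds on the width.

Let $V(w)$ be the smallest $V\ge1$ such that $\sL(f)\le V(\bar f+\beta)$ for all admissible $f$ of width at most $w$. A function of width $1$ depends at most on its last variable, so $V(1)=1$. Fix $j<J$, and write $k=2^j$, $N=N_j$, and $a=a_j$. It suffices to prove
\begin{equation}\label{eq:double}
V(2k)\le(b+1)(3a)^{2k}\,V(k).
\end{equation}

For $0\le i\le k$, put $m_i=b\,2^{(a-4)i}$. Call a set \emph{$i$-sparse} if it has at most $m_i$ elements among any $N$ consecutive integers. For $k\le w\le2k$, define $V(w,i)$ like $V(w)$, but only for functions whose index set is $i$-sparse. Since $m_k\ge N$, we have $V(2k,k)=V(2k)$. Clearly $V(k,i)\le V(k)$. We will show that
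\begin{align}
V(w,0)&\le(b+1)V(k),\label{eq:base}\\
V(w,i)&\le a\,\big[V(w-1,i)+V(w,i-1)+1\big]\qquad(w>k,\ i\ge1).\label{eq:rec}
\end{align}
Induction on $w+i$ then gives $V(w,i)\le(3a)^{w-k+i}(b+1)V(k)$, and \eqref{eq:double} follows.

\emph{Proof of \eqref{eq:base}.} List $I$ in increasing order and split it into $b+1$ classes by rank modulo $b+1$. If $t'<t$ are consecutive in a class $I'$, then $\{t',\dots,t-1\}$ contains $b+1$ elements of $I$. By sparsity it consists of more than $N$ integers, so it includes some $s$ with $\omega_f(s)\le k$. Every restriction to $I'$ therefore satisfies $\omega_{f_z}(t-1)=\omega_{f_z}(s)\le k$. If $t$ is the first element of $I'$, then $\omega_{f_z}(t-1)=1$. So $f_z$ has width at most $k$, and summing \eqref{eq:restrict} over the classes gives \eqref{eq:base}.

\emph{Proof of \eqref{eq:rec}.} We first sort the transitions, following \cite{BV,St}. Let $\F_t$ be the set of subfunctions of $f$ at $t$, ordered by their means with ties broken in a fixed way. For $t\in I$, each element of $\F_{t-1}$ has two children in $\F_t$, possibly equal, one for each value of $\xi_t$. Let $\pi_t^+$ and $\pi_t^-$ map it to the larger and the smaller child. Define $f^*(\xi)$ by starting at $f\in\F_0$, applying $\pi_t^{\xi_t}$ for each $t\in I$ in turn, and returning the constant that is reached.

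For uniform $\xi$, this walk has the same law as the walk through the subfunctions of $f$ itself. So $f^*$ has mean $\bar f$, and its conditional mean given the first steps of the walk is the mean of the current subfunction. It follows that $\widehat{f^*}(t)$ is half the expected absolute difference between the means of the two children, whereas $\hat f(t)$ is half the expected signed difference. Hence $\sL(f^*)\ge\sL(f)$. Moreover $\omega_{f^*}\le\omega_f$, since the current position of the walk determines the subfunction of $f^*$.

For $t\in I$, both $\F_{t-1}$ and $\F_t$ have at most $w$ elements. For the last $t\in I$ this holds because $|\F_t|\le2\le w$. If the images of $\pi_t^+$ and $\pi_t^-$ both have $w$ elements, then both maps are bijections, and $\pi_t^+\ge\pi_t^-$ forces them to be equal. In that case $f^*$ does not depend on $\xi_t$, and we delete $t$ from $I$. Replacing $f$ by $f^*$, we may thus assume that each $t\in I$ has a sign $\zeta_t$ such that
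\begin{equation}\label{eq:collide}
\text{every restriction that fixes $\xi_t=\zeta_t$ has at most $w-1$ subfunctions at $t$.}
\end{equation}

Split $I$ into $a$ classes by rank modulo $a$. Fix a class $I'$ and consider the restriction $f_z$ to $I'$. Each $t\in I'$ other than the first is separated from its predecessor in $I'$ by $a-1$ elements $s\in I$. Call $t$ \emph{bad} if $z_s\ne\zeta_s$ for all of them. These events are independent, and each has probability $2^{1-a}$. All other elements of $I'$ are \emph{good}.

By \eqref{eq:collide}, $\omega_{f_z}(t-1)\le w-1$ for every good $t$. Applying \eqref{eq:restrict} to $f_z$ and the set of good elements gives
\[
\sum_{t\text{ good}}|\hat f_z(t)|\le V(w-1,i)(\bar f_z+\beta).
\]
If the set of bad elements is $(i-1)$-sparse, the corresponding sum over bad $t$ is at most $V(w,i-1)(\bar f_z+\beta)$, again by \eqref{eq:restrict}. Otherwise we bound it by $n$. By a union bound over the windows of $N$ consecutive integers that start in $[n]$, this second case has probability at most
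\[
n\binom{m_i}{m_{i-1}}2^{(1-a)m_{i-1}}\le n\big(e\,2^{a-4}\,2^{1-a}\big)^{m_{i-1}}\le n2^{-b}\le\frac\beta n .
\]
Averaging over $z$ and summing over the $a$ classes proves \eqref{eq:rec}.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\beta$ be as in Lemma~\ref{lem:reduction}, let $g$ take values in $[\beta,1]$, and put $p=\E[g(Y_n)]\ge\beta$. By Lemmas~\ref{lem:reduction} and~\ref{lem:pairs}, it suffices to show that $S_n(g)\le e^{C\kappa}p$.

\emph{Step 1: Truncation.} Let $q=\frac12e^{-\Delta^2/4}$ and $n_0=\lceil q^{-1}\log(1/(q\beta))\rceil$. By \eqref{eq:tail}, $\osc(g_{t-1})\le\theta_1(\Delta)\osc(g_t)\le(1-q)\osc(g_t)$. Thus $\|\nabla h_t\|\le\osc(g_t)\le(1-q)^{n-t}$, and the terms of $S_n(g)$ with $t\le n-n_0$ add up to at most $\beta\le p$. Restarting the chain from $Y_{n-n_0}$ if necessary, we may assume $n\le n_0$. Set
\[
b=\lceil\log_2(n_0^2/\beta)\rceil .
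\]
Then $n^22^{-b}\le\beta$ and $1\le b\le C(1+\Delta^2)\le C\kappa^3$.

Let $e_t(x)$ be the unit vector in the direction of $\nabla h_t(x)$, or a fixed unit vector if this gradient vanishes. Define
\[
v_t(x,y)=\frac{\langle e_t(x),y-x\rangle}{\sqrt{2b}}\,1\big\{|\langle e_t(x),y-x\rangle|\le\sqrt{2b}\big\}.
\]
Then $|v_t|\le1$ and $\E[v_t(x,x+Z)]=0$. We have $\|\nabla h_t(x)\|=\E[\langle e_t(x),Z\rangle g_t(x+Z)]$, and the truncation changes this expectation by at most $2\phi(\sqrt{2b})\le e^{-b}$. By the Markov property,
\begin{equation}\label{eq:score}
S_n(g)\le\beta+\sqrt{2b}\,\sum_{t=1}^n\E\big[v_t(X_t,Y_t)\,g(Y_n)\big].
\end{equation}

\emph{Step 2: Splitting time.} Let $w=2^J$ be the power of two with $\kappa\le w<2\kappa$. For $0\le j\le J$, put
\[
q_j=\tfrac12\exp(-8\kappa^3/4^j),\qquad T_j=2w\big\lceil(b+2w)/q_j\big\rceil .
\]
Since $\kappa^3/4^j\ge\kappa/4$, we have
\begin{equation}\label{eq:Tj}
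\log(3T_j)\le C\kappa^3/4^j,\qquad\text{and in particular}\qquad\log(3T_J)\le C\kappa.
\end{equation}
Partition $[n]$ according to the residue of $t$ modulo $T_J+1$ and the parities of $\lfloor t/T_j\rfloor$ for $0\le j<J$. There are at most $(T_J+1)2^J\le e^{C\kappa}$ classes. Fix a class $I$, and call the steps outside $I$ \emph{idle}. By construction:
\begin{enumerate}
\item[(i)] any two steps of $I$ are separated by at least $T_J$ consecutive idle steps;
\item[(ii)] for $j<J$, any $3T_j$ consecutive steps include $T_j$ consecutive idle steps.
\end{enumerate}

\emph{Step 3: Coupling.} We build a trajectory $(Y_t^\xi)_{t=0}^n$ for every $\xi\in\{\pm1\}^I$ on one probability space. All trajectories start at $Y_0$. Let $\Y_t=\{Y_t^\xi:\xi\in\{\pm1\}^I\}$, which is a finite set. Step $t$ uses fresh randomness, as follows.
\begin{itemize}
\item If $t\in I$, then for each $x\in\Psi_t(\Y_{t-1})$ draw two points $F_t^\pm(x)$ with densities $1\pm v_t(x,\cdot)$ relative to $\N(x,\mathbf I_d)$. Set $Y_t^\xi=F_t^{\xi_t}(\Psi_t(Y_{t-1}^\xi))$.
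\item If $t$ is idle, then for each $x\in\Psi_t(\Y_{t-1})$ draw $F_t(x)\sim\N(x,\mathbf I_d)$. Use a maximal coupling for a closest pair of distinct points $x$, if there is one, breaking ties lexicographically. Draw the others independently. Set $Y_t^\xi=F_t(\Psi_t(Y_{t-1}^\xi))$.
\end{itemize}
Finally, draw $U$ uniformly from $[0,1]$ and define the random Boolean function $f(\xi)=1\{U\le g(Y_n^\xi)\}$.

For each fixed $\xi$, the law of the trajectory has density $\prod_{t\in I}(1+\xi_tv_t(X_t,Y_t))$ with respect to the law of the chain \eqref{eq:chain}. Taking expectations over the construction, we get
\[
\E[f(\xi)]=\E\Big[g(Y_n)\prod_{t\in I}\big(1+\xi_tv_t(X_t,Y_t)\big)\Big].
\]
Comparing the constant and linear coefficients in $\xi$ shows that
\begin{equation}\label{eq:fourier}
\E[\bar f]=p,\qquad\sum_{t\in I}\E\big[v_t(X_t,Y_t)g(Y_n)\big]=\sum_{t\in I}\E[\hat f(t)]\le\E[\sL(f)].
\end{equation}
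For any outcome of the construction, $Y_t^\xi$ depends only on $(\xi_s)_{s\le t}$, and $f(\xi)$ is determined by $Y_t^\xi$ and $(\xi_s)_{s>t}$. Hence $\omega_f(t)\le|\Y_t|$.

\emph{Step 4: Coalescence.} We have $|\Y_0|=1$. The size $|\Y_t|$ at most doubles at a step of $I$ and never increases at an idle step. If $t$ is idle and $|\Y_{t-1}|>2^j$, the size decreases with conditional probability at least $q_j$. Indeed, either $\Psi_t$ already identifies two points of $\Y_{t-1}$, or Lemma~\ref{lem:pairs} and \eqref{eq:tail} apply to the closest pair in $\Psi_t(\Y_{t-1})$.

Say that a \emph{failure} occurs at $(t,j)$, where $t+T_j\le n$, if the steps $t+1,\dots,t+T_j$ are idle, $|\Y_t|\le2w$, and $|\Y_{t+T_j}|>2^j$. Divide these steps into $2w$ equal blocks. A failure requires a block throughout which the size exceeds $2^j$ and does not decrease. Its probability is therefore at most $2we^{-b-2w}$. There are at most $n(J+1)\le nw$ pairs $(t,j)$, so the probability of any failure is at most $2w^2ne^{-b-2w}\le\beta/n$.

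Suppose that no failure occurs. By (i) and induction, $|\Y_{t-1}|\le w$ for all $t\in I$, and $|\Y_t|\le2w$ for all $t$. By (ii), for each $j<J$, any $3T_j$ consecutive steps then include some $t$ with $|\Y_t|\le2^j$. So Lemma~\ref{lem:boolean} applies to $f$ with $N_j=3T_j$. By \eqref{eq:Tj} and $\kappa\le2^J$, we have $a_j\le C\,8^{J-j}$. The logarithm of the product in that lemma is thus at most
\[
J\log(b+1)+C\sum_{j<J}2^j(J-j)\le C\log^2(2\kappa)+C\,2^J\le C\kappa.
\]
When a failure occurs we use $\sL(f)\le n$. Altogether, $\E[\sL(f)]\le e^{C\kappa}(p+\beta)+\beta\le3e^{C\kappa}p$. Summing \eqref{eq:fourier} over the classes and substituting into \eqref{eq:score} gives $S_n(g)\le e^{C\kappa}p$, with a larger constant $C$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Our first relay will be constant, so arbitrary steps can be placed before it. We may therefore assume $n=2\cdot4^k+1$. Note that $\psi\le1$.

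\emph{The formula.} Let $F$ be the complete binary tree of NAND gates of depth $2k$, with its $4^k$ inputs read from left to right. A single variable has at most two subfunctions at any position, and each level of the tree adds at most one to this count. Indeed, while the left subtree is being read, its subfunction determines that of the tree. Afterward, the subfunction of the tree is either the constant $1$ or the negation of a subfunction of the right subtree. Hence $F$ is computed by a time-varying automaton with states in $[2k+2]$ and initial state $1$.

If the inputs are independent and equal to $1$ with probability $p$, two levels of gates replace $p$ by $P(p)=1-(1-p^2)^2$. This map is increasing on $[0,1]$. With $\tau=(\sqrt5-1)/2$, it satisfies
\[
P(p)-\tau=(p-\tau)\,(p+\tau)(1+\tau-p^2).
\]
The function $(p+\tau)(1+\tau-p^2)$ is concave on $[0,1]$ and exceeds $1.2$ at $p=0.3$ and at $p=0.9$. Thus $P$ multiplies $p-\tau$ by at least $1.2$ on $[0.3,0.9]$, and it maps each of $[0,0.3]$ and $[0.9,1]$ into itself. Since $(1.2)^k\psi/8=0.375$, we conclude that
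\begin{equation}\label{eq:amplify}
\Pr(F=1)\ge0.9\ \text{ if }p\ge\tau+\psi/8,\qquad\Pr(F=1)\le0.3\ \text{ if }p\le\tau-\psi/8.
\end{equation}

\emph{The relays.} Let $r=32\sqrt k$, and let $x_1,\dots,x_{2k+2}\in\D$ have pairwise distances at least $8r$. Let $u$ be the unit vector pointing from $x_1$ to $x_2$. Define the \emph{sites}
\[
y_{i,\alpha}=\frac{x_i+x_1}2+(2+\alpha)\,r\,u,\qquad i\in[2k+2],\ \alpha\in\{-1,0,1\}.
\]
Distinct sites are at distance at least $r$. Since $x_1+su\in\D$ for $0\le s\le8r$, convexity shows that the sites and their shifts by $\pm\frac\psi2u$ lie in $\D$.

Let $z_0=\sQ^{-1}(\tau)\in(-0.31,-0.30)$ and $\Psi_1\equiv y_{1,0}$. For $s\in[4^k]$ and a point $y$ whose nearest site is $y_{i,\alpha}$, with ties broken in a fixed order, define
\[
\Psi_{2s}(y)=\begin{cases}y_{i,1}&\text{if }\langle u,y-y_{i,0}\rangle>z_0,\\ y_{i,-1}&\text{otherwise},\end{cases}\qquad\qquad\Psi_{2s+1}(y)=y_{i',0},
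\]
where $i'$ is the state that follows $i$ when the $s$th input equals $1\{\alpha=1\}$. Even steps toss a coin, and odd steps feed it to the automaton. Our two $\psi$-close sequences are $\Psi_t^\pm=\Psi_t\pm\frac\psi2u$.

\emph{Analysis.} At each step, $X_t$ is within $1/2$ of a site. A given other site is at least as close to $Y_t$ with probability at most $\sQ((r-1)/2)\le e^{-r^2/32}=e^{-32k}$. So every site is decoded correctly except with probability at most $n(6k+6)e^{-32k}\le0.01$. In that case, the site nearest to $Y_n$ reveals the value of $F$ on the bits
\begin{equation}\label{eq:bits}
1\big\{\langle u,Z_{2s-1}\rangle\pm\psi/2>z_0\big\},\qquad s\in[4^k].
\end{equation}
These bits are independent with mean $\sQ(z_0\mp\psi/2)$. Since $\phi\ge1/4$ on $[z_0-\frac12,z_0+\frac12]$, the mean is at least $\tau+\psi/8$ for $\Psi^+$ and at most $\tau-\psi/8$ for $\Psi^-$. By \eqref{eq:amplify}, the two output distributions are at total variation distance at least $0.6-0.02>1/2$.

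\subsection{Proof of Theorem~\ref{thm:GDlower}}\label{app:GD}

We realize the construction of Appendix~\ref{app:lower} with gradient steps. Let $\kappa_0=R^{2d/(d+2)}$ and $k=\lfloor2^{-30}\kappa_0\rfloor$, which is at least $7$ when $C$ is large. Keep $r=32\sqrt k$, $\psi=3(1.2)^{-k}$, and $n=2\cdot4^k+1$.

\emph{The sites.} Let $H$ be a subspace of dimension $\min\{d,k\}$, and write $w_H$ for the orthogonal projection of $w$ onto $H$. Put $R'=R/24$. Since $R/\sqrt{\kappa_0}=\kappa_0^{1/d}$, we have $R'/(8r)\ge4\kappa_0^{1/d}$. By the volume bound in Example~\ref{ex:ball}, the ball of radius $R'$ in $H$ contains at least $\min\{4\kappa_0,4^k\}\ge2k+2$ points with pairwise distances at least $8r$. Build the sites and the vector $u\in H$ from these points. All sites have norm at most $R'$, and $r\le R'/32$.

\emph{The losses.} Fix $\iota=1/(200n)$, and choose a smooth $\varrho:\R\to\R$ with $|\varrho'|\le1$ and $\varrho(s)=|s|$ for $|s|\ge\iota$. We attach a function on $H$ to each site $y$ that can be occupied just before step $t\geq 2$:
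\begin{itemize}
\item for even $t$ and $y=y_{i,0}$, let $v_{t,y}(z)=\langle y,z\rangle+r\varrho(\langle u,z\rangle-z_0)$;
\item for odd $t$ and $y=y_{i,\pm1}$, let $v_{t,y}(z)=\langle\Psi_t(y),z\rangle$.
\end{itemize}
Then $\nabla v_{t,y}(z)=\Psi_t(y+z)$ whenever $\|z\|\le r/4$ and $|\langle u,z\rangle-z_0|\ge\iota$. For $\|z\|\le r/2$ we have $|v_{t,y}(z)|\le R'r$ and $\|\nabla v_{t,y}(z)\|\le2R'$.

Take a smooth $\chi:H\to[0,1]$ that equals $1$ for $\|z\|\le r/4$, vanishes for $\|z\|\ge r/2$, and satisfies $\|\nabla\chi\|\le5/r$. Define
\[
V_1(w)=\langle y_{1,0},w\rangle,\qquad V_t(w)=\sum_y\chi(w_H-y)\,v_{t,y}(w_H-y)\quad(t\ge2).
\]
The supports of the summands have disjoint interiors, so $\|\nabla V_t\|\le7R'\le R/3$. For $x\in[-1,1]$, let
\[
\ell_t(w,x)=\frac1\eta\Big(\frac{\|w\|^2}2-V_t(w)-x\langle u,w\rangle\Big).
\]
On $\W$ we have $\eta\|\nabla\ell_t\|\le R+R/3+1\le2R$, as \eqref{eq:GD} requires. If $c$ is small enough, then $m\psi/2\le1$, and $(\pm m\psi/2,0,\dots,0)$ are neighboring datasets in $[-1,1]^m$. Their update rules are $\nabla V_t(w)\pm\frac\psi2u$, which have norm at most $R/2$.

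\emph{Analysis.} Suppose that for every $t\in[n]$,
\[
\|Z_t\|\le R/2,\qquad\|(Z_t)_H\|\le7\sqrt k,\qquad\big|\langle u,Z_t\rangle\pm\psi/2-z_0\big|\ge\iota,
\]
where the sign is that of the dataset. The first condition keeps the projection $\Pi_\W$ inactive. The second keeps $(W_{t+1})_H$ within $r/4$ of the intended site. Together with the third, it ensures that the iterates follow the automaton on the bits \eqref{eq:bits}.

A standard Gaussian vector in dimension $d'$ has norm larger than $\sqrt{d'}+s$ with probability at most $e^{-s^2/2}$. Since $\sqrt d\le R/4$ and $\dim H\le k$, the conditions above all hold except with probability at most
\[
n\big(e^{-R^2/32}+e^{-18k}+\iota\big)\le0.01.
\]
By \eqref{eq:amplify}, the two distributions of $W_{n+1}$ are again at total variation distance at least $0.58$.

\end{document}
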